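\documentclass{llncs}
\usepackage{amsmath,latexsym,theorem}

\newtheorem{te}{Theorem}
\newtheorem{pr}[te]{Proposition}
{\theorembodyfont{\upshape}
\newtheorem{df}[te]{Definition}
\newtheorem{ex}[te]{Example}
}

\newcommand{\la}{\leftarrow}
\newcommand{\hk}{\hookleftarrow}
\newcommand{\snot}{\mathit{not}\;}
\newcommand{\Obj}{\mathit{Obj}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\hd}{\mathit{head}}
\newcommand{\bd}{\mathit{body}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}

\title{Existence of Preferred Answer Sets under Branchwise Blocking:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\v{S}efr\'anek and \v{S}imko defined preferred answer sets by means of
warranted derivations. Their main theorem says that a prioritized logic
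program with an answer set has a preferred answer set.

If the definitions of their 2011 paper are taken word for word, the theorem
is false, and we give a counterexample with five rules. We make two
amendments. An attack that blocks a derivation must run along a branch of
that derivation, and an empty answer set is given an argumentation structure.

With these amendments we prove the theorem for all finite extended logic
programs and all strict partial orders on their rules. The proof chooses one
maximal rule and builds one derivation. It needs no case analysis on the
number of answer sets.
\end{abstract}

\section{Introduction}

Preferences on the rules of a logic program serve to choose among its answer
sets. Under the semantics of \cite{be,dst} it can happen that no answer set
is chosen; see \cite{class} for a survey. The requirement that this never
happens is called {\em Principle III}.

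\v{S}efr\'anek and \v{S}imko \cite{ss}, continuing \cite{nmr08}, designed a
semantics to meet this requirement. They build {\em argumentation structures}
from rules and propagate {\em attacks} from rules to structures. An answer
set is preferred if its structure has a derivation that is not {\em blocked}.
Theorem~27 of \cite{ss} asserts Principle III. Its proof treats one, two, and
at least three answer sets separately, with further subcases.

Our goal is a direct proof. The statement needs two amendments first.
\begin{itemize}
\item Definition~17 of \cite{ss} allows a derivation to be blocked through a
rule that it does not use. Because of this, Theorem~27 is false as printed
(Example~\ref{five}). We require a blocking attack to be inherited along a
branch of the derivation (Definition~\ref{block}). We take this to be the
intended meaning, since attacks are used in this way in Examples~11 and~15
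of \cite{ss}.
\item No structure of \cite{ss} represents an answer set without objective
literals. We add one (Definition~\ref{struct}). Only programs with such an
answer set are affected.
\end{itemize}
So we do not prove the printed statement. We prove the amended one, with no
additional assumption on the program or on the preference relation.

The method is as follows. An attacker grows from a single rule, and it can
be combined only with structures that are not attacked. Hence it has a
derivation that is vulnerable only at that rule. Among the rules that grow
into complete attackers, take a maximally preferred one. Blocking the
resulting derivation would need a still more preferred rule of the same kind.

The contributions are this argument (Theorem~\ref{main}) and two
counterexamples, which show that neither part of the amendment to blocking
can be omitted. The counterexamples are not used in the proof. No result of
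\cite{ss} is assumed. In particular, we prove the correspondence between
answer sets and complete structures, which is used there without proof.

Two ingredients come from the original proof: reading a derivation of the
attacker off a derivation of the attack, and using acyclicity of the
preference relation, which is applied there to complete structures that are
basic. The idea that attacks depend on derivations is also due to
\v{S}efr\'anek and \v{S}imko. As we recall, their revised paper \cite{ss13}
defines attacks directly on derivations. That text and the technical report
cited in \cite{ss} were not available to us, and our counterexamples concern
\cite{ss} only. The later semantics of \cite{simko} give up Principle III on
purpose.

\section{Preliminaries}

The set $\Obj$ of {\em objective literals} consists of the atoms $A$ and
their negations $\neg A$. The set of {\em default literals} is
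$\Def=\{\snot L\mid L\in\Obj\}$. For a set $S$ of literals put
$S^+=S\cap\Obj$ and $S^-=S\cap\Def$. The set $S$ is {\em consistent} if it
contains no pair $A,\neg A$ and no pair $L,\snot L$. It is {\em total} if it
contains $L$ or $\snot L$ for every $L\in\Obj$. A total set has no consistent
proper superset.

A {\em rule} $r$ consists of an objective literal $\hd(r)$ and a finite set
of literals $\bd(r)$. A {\em program} $P$ is a finite set of rules. A
{\em prioritized logic program} is a pair $(P,\prec)$, where $\prec$ is a
strict partial order on $P$. We read $r\prec s$ as ``$s$ is preferred to
$r$''.

Let $\Cn(X)$ be the least superset of $X$ that contains $\hd(r)$ whenever it
includes $\bd(r)$, for $r\in P$. A set $X\subseteq\Def$ is
{\em self-consistent} if $\Cn(X)$ is consistent. An {\em answer set} is a
consistent total set $S$ with $S=\Cn(S^-)$; the equation says that $S^+$ is
the least model of the reduct. In examples we list only $S^+$.

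\section{Argumentation Structures}

We recall Definitions~3, 5 and~16 of \cite{ss}. A structure is a triple
$\langle Y\hk X;Z\rangle$ with a {\em conclusion} $Y\subseteq\Obj$, an
{\em argument} $X\subseteq\Def$ and a {\em condition} $Z\subseteq\Obj$. An
empty condition is not written.

\begin{df}[Argumentation structures]\label{struct}
Let $r\in P$. If $\bd(r)^-$ is self-consistent and $\bd(r)$ contains no pair
$L,\snot L$, then
\[ \cA_r=\langle\{\hd(r)\}\hk\bd(r)^-;\bd(r)^+\rangle \]
is a {\em basic} structure. Further structures are obtained by the following
{\em steps}.
\begin{description}
\item[R1] From $\langle\{L\}\hk X;Z\rangle$ and $\cA_r$ with $\hd(r)\in Z$
obtain
\[ \langle\{L\}\hk X\cup\bd(r)^-;(Z\setminus\{\hd(r)\})\cup\bd(r)^+\rangle. \]
\item[R2] From $\langle Y_1\hk X_1\rangle$ and $\langle Y_2\hk X_2\rangle$
obtain their {\em union} $\langle Y_1\cup Y_2\hk X_1\cup X_2\rangle$.
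\item[R3] From $\langle Y\hk X\rangle$ obtain $\langle Y\hk X\cup W\rangle$,
where $W\subseteq\Def$.
\end{description}
A step is allowed if the literals occurring in it form a consistent set and
the argument of its result is self-consistent. A structure
$\langle Y\hk X\rangle$ is {\em complete} if $Y\cup X$ is total.

{\em Convention} (not in \cite{ss}): if $P$ has an answer set $S$ with
$S^+=\emptyset$, then $\langle\emptyset\hk\Def\rangle$ is also a structure,
and it needs no premises. $\Box$
\end{df}

Without the convention every conclusion would be non-empty. The program
$\{a\la a\}$ would then have an answer set but no complete structure.

A {\em derivation} of $\cA$ is a finite tree labelled by structures, with
$\cA$ at the root. Each leaf is a basic structure (or the structure of the
convention), and each other node results from its children by a step. A
{\em branch} is a path from a leaf to the root. In \cite{ss} derivations are
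written as sequences. A tree can be listed as such a sequence, and tracing
the premises of the last member of a sequence gives a tree.

\begin{pr}\label{corr}
The complete structures are exactly the triples $\langle S^+\hk S^-\rangle$,
where $S$ is an answer set of $P$.
\end{pr}
\begin{proof}
Every structure $\langle Y\hk X;Z\rangle$ has a self-consistent argument and
satisfies $Y\subseteq\Cn(X\cup Z)$. Indeed, the inclusion holds at leaves, R2
and R3 preserve it by monotonicity, and R1 preserves it because
$\hd(r)\in\Cn(\bd(r))$. If $\langle Y\hk X\rangle$ is complete, then the
total set $Y\cup X$ is included in the consistent set $\Cn(X)$. So the two
are equal, and $Y\cup X$ is an answer set.

Conversely, let $S$ be an answer set. By the convention we may assume
$S^+\neq\emptyset$. As $S=\Cn(S^-)$, we can list $S^+$ as $L_1,\dots,L_n$ and
choose rules $r_i$ with head $L_i$ and
$\bd(r_i)\subseteq S^-\cup\{L_1,\dots,L_{i-1}\}$. Start from $\cA_{r_i}$.
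While the condition is non-empty, take its member $L_j$ of largest index and
apply R1 with $\cA_{r_j}$. The largest index decreases, so we arrive at some
$\langle\{L_i\}\hk X_i\rangle$ with $X_i\subseteq S^-$. Unite these $n$
structures by R2 and extend the argument to $S^-$ by R3. All consistency
requirements hold, since only literals of $S$ occur and $\Cn(X)\subseteq S$
for $X\subseteq S^-$. $\Box$
\end{proof}

\section{Attacks}

In an attack $(\cB,\cA)$ we call $\cB$ the {\em attacker} and $\cA$ the
{\em target}. The six rules Q1--Q6 of \cite[Definition~12]{ss} fall into two
groups, according to the component that they change.

\begin{df}[Attacks]\label{att}
A pair $(\cA_s,\cA_r)$ is a {\em basic attack} if $r\prec s$ and
$\snot\hd(s)\in\bd(r)$. An {\em attack relation} is a relation on structures
that contains the basic attacks and is closed under the following moves.
Here $\cC$ is the result of a step, $\cA$ is either of its premises, and
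$\cD$ is the other premise.
\begin{description}
\item[Target move (Q1, Q4, Q6).] Pass from $(\cB,\cA)$ to $(\cB,\cC)$,
provided that $\cD$ does not attack $\cB$.
\item[Attacker move (Q2, Q3, Q5).] Pass from $(\cA,\cB)$ to $(\cC,\cB)$,
provided that nothing attacks $\cD$.
\end{description}
For an R3 step there is no $\cD$ and no proviso. An {\em attack derivation}
is a finite sequence of attacks that starts with a basic attack and proceeds
by moves. $\Box$
\end{df}

The attack derivations of \cite{ss} may contain unused members. Deleting
these leaves a sequence of the above form.

In \cite{ss} it is also required that there are no attacks besides the
derivable ones. We call such an attack relation {\em exact}. Since the
provisos are negative, this is not an ordinary inductive definition, and it
is not evident that it determines one relation. We do not have to settle
this. The theorem will hold for every attack relation, and the examples use
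exact ones. From now on an attack relation is fixed.

\begin{df}[Branchwise blocking]\label{block}
A derivation $\sigma$ of $\cA$ is {\em blocked} if there are a derivation
$\tau$ of an attack $(\cB,\cA)$ with $\cB$ complete, and a node $v$ of
$\sigma$ labelled by the first target of $\tau$, such that
\begin{description}
\item[B0] every target of $\tau$ occurs in $\sigma$,
\item[B1] $v$ is a leaf, and
\item[B2] every structure on the path from $v$ to the root is a target of
$\tau$.
\end{description}
Otherwise $\sigma$ is {\em warranted}. $\Box$
\end{df}

Definition~17 of \cite{ss} states only B0. Condition B1 says that the attack
starts at a rule used by $\sigma$. Condition B2 says that the attack is
inherited by the structures that $\sigma$ builds from this rule.

\section{Preferred Answer Sets}

\begin{df}[\cite{ss}]\label{pref}
The set $Y\cup X$ is a {\em preferred answer set} if $\langle Y\hk X\rangle$
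is a complete structure with a warranted derivation. $\Box$
\end{df}

By Proposition~\ref{corr}, a preferred answer set is an answer set. The
running example of \cite{ss} keeps its outcome under branchwise blocking. In
examples we write $\cA_i$ for $\cA_{r_i}$.

\begin{ex}[\cite{be,ss}]
Take an exact attack relation for
\[ r_1:\ b\la a,\snot\neg b \qquad r_2:\ \neg b\la\snot b \qquad
   r_3:\ a\la\snot\neg a, \]
where $r_2\prec r_1$. The answer sets are $\{a,b\}$ and $\{a,\neg b\}$, and
the only basic attack is $(\cA_2\mbox{ attacked by }\cA_1)$. So every target
has $\snot b$ in its argument. Hence $\cA_1$, $\cA_3$ and the complete
structure of $\{a,b\}$ are not attacked, and $\{a,b\}$ is preferred.

Every derivation of the complete structure of $\{a,\neg b\}$ has a leaf
$\cA_2$. Start with $(\cA_1,\cA_2)$ and move the target from this leaf to the
root. Then complete the attacker by R1 and R2, both with $\cA_3$, and R3.
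This blocks the derivation, so $\{a,\neg b\}$ is not preferred. $\Box$
\end{ex}

\section{Principles}

Of the principles discussed in \cite{ss}, we are concerned with the third.
It goes back to Proposition~6.1 of \cite{be}.

\medskip\noindent
{\bf Principle III.} If $P$ has an answer set, then the preferred answer sets
of $(P,\prec)$ form a non-empty set of answer sets of $P$. $\Box$
\medskip

The principle fails if B1 is omitted. In particular, it fails for the
definitions printed in \cite{ss}.

\begin{ex}\label{five}
Let $P$ be
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
r_0:\ c\la & r_1:\ a\la\snot b & r_3:\ a\la c,\snot b\\
           & r_2:\ b\la\snot a & r_4:\ b\la c,\snot a
\end{array}
\]
with $r_1\prec r_4$ and $r_2\prec r_3$. The answer sets are $\{a,c\}$ and
$\{b,c\}$. Let $\cA$ and $\cB$ be their complete structures. The basic
attacks are $(\cA_4,\cA_1)$ and $(\cA_3,\cA_2)$. There are just two R1 steps:
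$\cA_3$ and $\cA_0$ give $\cA_1$, while $\cA_4$ and $\cA_0$ give $\cA_2$.

The basic attacks have the following property, and all moves preserve it:
\begin{itemize}
\item[$(*)$] one of $a,b$ is in the conclusion of the attacker, the other is
in the conclusion of the target, and the target has an empty condition.
\end{itemize}
So in an exact attack relation nothing attacks $\cA_0$, $\cA_3$ or $\cA_4$.

Let $\sigma$ be any derivation of $\cA$. It has a leaf $\cA_1$ or a leaf
$\cA_3$, and the parent of the latter is $\cA_1$. Thus some node $v$ is
labelled $\cA_1$. Start with $(\cA_4,\cA_1)$ and move the target from $v$ to
the root. This is allowed because nothing attacks $\cA_4$. Continue with the
attacker moves
\[ (\cA_4,\cA),\quad(\cA_2,\cA),\quad(\cA_2\cup\cA_0,\cA),\quad(\cB,\cA), \]
which are allowed because nothing attacks $\cA_0$. This attack derivation
satisfies B0 and B2. By symmetry the same holds for every derivation of
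$\cB$. Without B1, therefore, no answer set is preferred.

Moves of the same kind derive every pair with property $(*)$. So these pairs
form the unique exact attack relation, and the example does not depend on a
choice of that relation. $\Box$
\end{ex}

If B2 is omitted, the principle can fail for a suitable exact attack
relation.

\begin{ex}\label{six}
For $\{i,j\}=\{1,2\}$ take three rules with heads $p_i$, $q_i$, $s_i$ and the
common body $\{\snot p_j,\snot q_j,\snot s_j\}$. Name the rules by their
heads, and let $\prec$ consist of the two chains $p_j\prec q_i\prec s_j$. The
answer sets are the two {\em sides} $\{p_i,q_i,s_i\}$. The conclusion of a
structure is a non-empty subset of one side. We write it as a word without
indices and call it the {\em type} of the structure.

Let a structure of type $Y$ attack a structure of type $Y'$ on the opposite
side iff
\begin{itemize}
\item $Y\in\{s,ps\}$ and $Y'$ contains $q$, or
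\item $Y\in\{q,qs,pqs\}$ and $Y'\in\{p,pq,pqs\}$.
\end{itemize}
This includes the basic attacks, whose types are $(s,q)$ and $(q,p)$. The
unattacked types are $s$ and $ps$, so attacker moves stay in the relation. A
target move could leave it only by turning $p$ into $ps$. The other premise
would then have type $s$ or $ps$ and would attack the attacker, which is
forbidden. So we have an attack relation. It is exact: from a basic attack,
first reach the required target by uniting with that target itself, then
reach the required attacker by uniting with type $s$ or $ps$, if necessary,
and by R3.

Let $\cA$ be the complete structure of side $j$ and $\cB$ that of side $i$.
Every derivation of $\cA$ has a leaf $\cA_{p_j}$. The attack derivation
\[ (\cA_{q_i},\cA_{p_j}),\quad(\cA_{q_i},\cA),\quad(\cB,\cA) \]
unites the target with $\cA$, and then the attacker with the structure of
type $ps$ that has the argument of $\cB$. It satisfies B0 and B1. Without B2,
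therefore, no answer set is preferred. $\Box$
\end{ex}

\section{Discussion}

With both B1 and B2 the principle holds.

\begin{te}\label{main}
Let $(P,\prec)$ be a prioritized logic program such that $P$ has an answer
set, and fix any attack relation. With structures as in
Definition~\ref{struct} and branchwise blocking, $(P,\prec)$ has a preferred
answer set. Hence Principle III holds.
\end{te}
\begin{proof}
Suppose that all derivations of all complete structures are blocked. Call a
rule $r$ {\em leading} if some attack derivation has $\cA_r$ as its first
attacker and a complete structure as its last attacker. By
Proposition~\ref{corr} a complete structure exists. Its derivations are
blocked, so a leading rule exists. As $P$ is finite, we can choose a rule $r$
that is $\prec$-maximal among the leading rules.

Take an attack derivation showing that $r$ is leading. Put $\cB_0=\cA_r$, and
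let $\cB_1,\dots,\cB_m$ ($m\geq0$) be the attackers produced by its
successive attacker moves. Then $\cB_m$ is complete. For $i\geq1$, the
structure $\cB_i$ results from $\cB_{i-1}$ by a step whose other premise
$\cD_i$, if there is one, is not attacked. Choose any derivation of each
$\cD_i$. Together with the $m$ steps, these form a derivation $\sigma$ of
$\cB_m$. One branch of $\sigma$ is $\cB_0,\dots,\cB_m$, and every other
branch passes through some $\cD_i$.

By assumption, some attack derivation $\tau$ blocks $\sigma$. By B1 and B2,
the first target of $\tau$ is the leaf of a branch all of whose structures
are attacked. This branch contains no $\cD_i$, so its leaf is $\cB_0=\cA_r$.
Thus $\tau$ starts with a basic attack $(\cA_s,\cA_r)$, and $r\prec s$. The
last attacker of $\tau$ is complete, so $s$ is leading. This contradicts the
choice of $r$. $\Box$
\end{proof}

The case analysis in \cite{ss} aims to show that a blocked complete structure
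cannot in turn block another one. Our proof avoids this claim, which does not
hold in general. For the rules $a\la\snot b,\snot c$, \
$b\la\snot a,\snot c$ \ and \ $c\la\snot a,\snot b$, in decreasing order of
preference and with an exact attack relation, $\{a\}$ blocks $\{b\}$ and
$\{b\}$ blocks $\{c\}$. The reason is that an attacker move restricts only
the added premise. The rule from which the attacker grows can still be
attacked, and the maximal choice of $r$ takes care of that rule.

There is a second way to make attacks depend on derivations. One can regard
the derivation trees themselves as the structures, so that equal triples
derived in different ways are different attackers and targets. The targets
of an attack derivation are then the subtrees along one branch of its last
target. So B0, B1 and B2 hold automatically, and the wording of Definition~17
of \cite{ss} can be kept. The proof of Theorem~\ref{main} applies to this
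reading without change.

\section{Conclusions}

The existence theorem of \cite{ss} fails for the definitions as printed. It
holds for all finite prioritized programs once blocking follows a branch of
the blocked derivation and the empty answer set is represented. Besides the
existence of a complete structure, the proof uses three facts: a basic attack
goes from a more preferred rule to a less preferred one, an attacker is
combined only with unattacked structures, and a finite non-empty set of rules
has a maximal element. The proviso on target moves plays no role, so it can
be changed or dropped without losing Principle III. The other principles of
\cite{ss} have not been examined here.

\end{document}
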